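# Two Moments Suffice for Subspace Estimation with Automatic Dimension and Variable Selection

Claude

*Autonomous unpublished manuscript*

## A Background and summary of results

### A.1 The problem

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d. copies of $(X,Y)$, where $X\in\mathbb R^p$ has mean zero and covariance $\Sigma$. For a known function $f$ with values in $\mathbb R^H$, define
$$U=\mathrm E\{Xf(Y)^\top\},\qquad B^\star=\Sigma^{-1}U,\qquad \mathcal S=\mathrm{span}(B^\star).$$
Different choices of $f$ give sliced inverse regression (SIR), the intraslice covariance method and principal fitted components (PFC). Under the linearity and coverage conditions, $\mathcal S$ is the central subspace (Li, 1991; Cook, 1998).

Let $\sigma_1\ge\cdots\ge\sigma_d>0$ be the nonzero singular values of $B^\star$, and let $\beta\in\mathbb R^{p\times d}$ be an orthonormal basis of $\mathcal S$. The set $\mathcal A$ indexes the nonzero rows of $\beta$, and $s=|\mathcal A|$. The loss is $\mathcal D(\mathcal S,\widehat{\mathcal S})=\|P_{\mathcal S}-P_{\widehat{\mathcal S}}\|_F/\sqrt{2d}$.

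We write $\|\cdot\|$ for the Euclidean norm. For a matrix $V$, $V_j$ is its $j$-th row, $V_{\mathcal I}$ collects the rows in $\mathcal I$, $\sigma_i(V)$ is its $i$-th singular value, and $\|V\|_{2,1}=\sum_j\|V_j\|$.

Zeng et al. (2024) proposed the convex estimator SEAS. Their Theorem 1 rests on two concentration conditions, which they verify for sub-Gaussian predictors. It also needs bounded $H$, $n\gtrsim s\log p$, $\sigma_d\gtrsim\sqrt{s\log p/n}$, and a threshold that depends on $s$. It states that
$$\|\widehat B-B^\star\|_F\lesssim\sqrt{\frac{s\log p}{n}},\qquad \widehat d=d,\qquad \mathcal D(\mathcal S,\widehat{\mathcal S})\lesssim\frac{\sigma_1}{\sigma_d^2}\sqrt{\frac{s\log p}{n}}\tag{A.1}$$
with probability at least $1-C\exp\{-C'(s\wedge\log p)\}$.

We sharpen these conclusions and find how many moments they require.

- Under the linearity condition and a small-ball condition, **two moments are enough**. A polynomial-time estimator that knows neither $s$ nor $d$ selects the dimension and the variables, and attains $\mathcal D\lesssim\sigma_d^{-1}\sqrt{s\log(ep/s)/n}$ (Theorem C.1).
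- With $q$ moments, for any $q>1$, the minimax rate at signal level $\sigma$ is $1\wedge\sigma^{-1}\{s\log(ep/s)/n\}^{\min(1/2,\,1-1/q)}$. Two moments are therefore also necessary for the Gaussian rate (Theorem D.1).
- Estimating $B^\star$ itself at the Gaussian rate, or dropping the linearity condition, requires exactly **four** moments (Theorem C.1 and Lemma D.1).

### A.2 Earlier work

Optimal rates for sparse SIR with Gaussian or sub-Gaussian predictors are given by Lin et al. (2019, 2021), Tan et al. (2020) and Huang et al. (2023).

The closest heavy-tailed results restrict the shape of the distribution of $X$. Goldstein et al. (2018) and Wei (2018) treat one index and elliptical predictors with more than four moments. Chen et al. (2022) study elliptical SIR. Zeng et al. (2025) reach the light-tailed rate with finite variances, in a model that generates $X$ from latent light-tailed predictors. Zhou et al. (2026) allow heavy-tailed designs in parametric sparse regression. We assume no symmetry, latent structure or parametric link. We know of no earlier result that attains the Gaussian rate under two moments in this generality, or that gives the minimax rate in this class below two moments.

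Several ingredients are borrowed.

- That convex losses yield directions in the central subspace is the principle of Li and Duan (1989), also used by Li et al. (2011).
- Truncation of predictors follows Fan et al. (2021) and Zhu and Zhou (2021).
- Chinot et al. (2020) exploit Lipschitz losses under weak moments, and the small-ball method is due to Mendelson (2015).
- Adaptation to $s$ uses the method of Lepski (1991), as Bellec et al. (2018) do for the lasso.

## B Estimation procedure

### B.1 A truncated convex program

Under two moments, $B^\star$ cannot be estimated uniformly consistently (Lemma D.1). We therefore aim at another matrix with the same column space. We replace the quadratic term of SEAS by the radial Huber function
$$\rho_R(z)=\begin{cases}\|z\|^2/2,&\|z\|\le R,\\ R\|z\|-R^2/2,&\|z\|>R,\end{cases}\qquad \psi_R(z)=\nabla\rho_R(z)=z\,(1\wedge R/\|z\|).$$

Fix a confidence parameter $a\ge1$. For a candidate sparsity $k\in\{1,\ldots,p\}$, let
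$$\epsilon_k=\sqrt{ak\log(ep/k)/n},$$
which increases with $k$. Define the truncation $T_{k,t}(x)$ to be $0$ if $\|x\|>t\sqrt p$. Otherwise, it clips each coordinate of $x$ to $[-t\sqrt k,t\sqrt k]$.

The procedure has two versions, indexed by $q\in\{2,4\}$, and uses constants $R,c_0,c_1,c_2$. Put
$$t_k=\epsilon_k^{-2/q},\qquad R_k=R/(t_k\epsilon_k),\qquad \widetilde X_i=T_{k,t_k}(X_i),$$
so that $R_k=R$ when $q=2$. With $f_i=f(Y_i)$ and $0/0=0$, define
$$\widehat U^{(k)}=\frac1n\sum_{i=1}^nT_{k,1/\epsilon_k}(\|f_i\|X_i)\,\frac{f_i^\top}{\|f_i\|},$$
$$Q_k(B)=\frac1n\sum_{i=1}^n\rho_{R_k}(B^\top\widetilde X_i)-\langle B,\widehat U^{(k)}\rangle+\frac{c_1\epsilon_k}{\sqrt k}\|B\|_{2,1}.\tag{B.1}$$
Let $\widehat B^{(k)}$ minimize the convex function $Q_k$ over $\|B\|_F\le R$, up to an error $1/n$ in the objective.

### B.2 Choosing the sparsity level, the dimension and the variables

Let $\mathcal K$ consist of the numbers $k=2^j\wedge p$, $j\ge0$, with $\epsilon_k\le c_0$. Set $\widehat B=\widehat B^{(\widehat k)}$, where
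$$\widehat k=\min\{k\in\mathcal K:\ \|\widehat B^{(k)}-\widehat B^{(l)}\|_F\le2c_2\epsilon_l\ \text{ for all }l\in\mathcal K,\ l\ge k\}.$$
Let $\mathcal I_k$ index the $k$ rows of $\widehat B$ with the largest norms, and let $\widehat b_k$ be the $k$-th largest row norm. Define
$$\widehat d=\max_{k\in\mathcal K}\#\{i:\sigma_i(\widehat U^{(k)}_{\mathcal I_k})>c_1\epsilon_k\},\qquad \widehat s=\max\{k\le p:\widehat b_k>5c_2\epsilon_k\},\qquad\widehat{\mathcal A}=\mathcal I_{\widehat s},$$
with $\max\emptyset=0$. Finally, $\widehat{\mathcal S}$ is spanned by the leading $\widehat d$ left singular vectors of $\widehat B$. The whole procedure solves $O(\log p)$ convex programs.

## C Estimation and selection consistency

We use the following assumptions, in which $v$ ranges over the unit vectors of $\mathbb R^p$.

**(M$_q$)** $\mathrm E|v^\top X|^q\le1$ and $\mathrm E|v^\top X|\ge\kappa$, for a constant $\kappa\in(0,1]$.

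**(F)** $\mathrm E\|f(Y)\|^2\le1$ and $\mathrm E\{(v^\top X)^2\|f(Y)\|^2\}\le1$.

**(L)** $\mathrm E(X\mid\beta^\top X)=\Gamma\beta^\top X$ for some $\Gamma\in\mathbb R^{p\times d}$.

The upper bounds equal one after rescaling $X$ and $f$. The lower bound in (M$_q$) is a small-ball condition. For $q>2$ it follows from a lower bound on the eigenvalues of $\Sigma$, by Hölder's inequality. Hence the sub-Gaussian assumptions of Zeng et al. (2024) imply (M$_4$) and (F) after rescaling.

Assumption (L) is the usual linearity condition, imposed only at the target subspace. It says that $X=\Gamma Z+W$ with $Z=\beta^\top X$ and $\mathrm E(W\mid Z)=0$. Both parts may be skewed and heavy-tailed. If the mean of $X$ is unknown, one can work with $(X_{2i}-X_{2i-1})/2$ and $(f_{2i}-f_{2i-1})/2$. This preserves $B^\star$ and the assumptions, with $\kappa/2$ in place of $\kappa$.

**Theorem C.1.** *Assume (F) and one of the following.*

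*Case I: (M$_2$) and (L) hold, and the procedure uses $q=2$.*

*Case II: (M$_4$) holds, and the procedure uses $q=4$.*

*There are positive constants $R,c_0,c_1,c_2,M,N,C$, depending only on $\kappa$, and a nonrandom matrix $B^\circ$ with $\mathrm{span}(B^\circ)=\mathcal S$ and $\sigma_d(B^\circ)\ge\kappa^2\sigma_d$, for which the following holds. If $Cas\log(ep/s)\le n$, then with probability at least $1-p^{-a}$:*

*(i) $\|\widehat B-B^\circ\|_F\le C\epsilon_s$, where $B^\circ=B^\star$ in Case II;*

*(ii) if $\sigma_d\ge M\epsilon_s$, then $\widehat d=d$;*

*(iii) if $\sigma_d\ge M\epsilon_s$, then*
$$\mathcal D(\mathcal S,\widehat{\mathcal S})\le\frac{C}{\sigma_d}\sqrt{\frac{as\log(ep/s)}{dn}};$$

*(iv) if $\min_{j\in\mathcal A}\|\beta_j\|\ge N\epsilon_s/\sigma_d$, then $\widehat{\mathcal A}=\mathcal A$.*

Theorem C.1 improves on (A.1) even for Gaussian predictors. The factor $\sigma_1/\sigma_d^2$ becomes $1/\sigma_d$, and $\log p$ becomes $\log(ep/s)$. The failure probability vanishes as $p\to\infty$ even when $s$ is bounded. No tuning parameter involves $s$. There is no restriction on $H$, which enters only through the normalization of $f$.

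The exact recovery result of Zeng et al. (2024) assumes normal predictors, an irrepresentable condition, and $\min_{j\in\mathcal A}\|B_j^\star\|\gtrsim(\sigma_1/\sigma_d)^2\sqrt{s\log p/n}$. Statement (iv) drops the first two and weakens the third, since $\|B_j^\star\|\le\sigma_1\|\beta_j\|$.

We next specialize to the three methods. Let $J^1,\ldots,J^H$ be the indicators of fixed slices that partition the range of $Y$.

**Corollary C.1.** *For SIR, take $f=(J^1,\ldots,J^H)^\top$ and suppose that each slice has probability at least $\pi_{\min}$. Let $\sigma_{\mathrm{SIR},d}$ be the smallest nonzero singular value of $\Sigma^{-1}\{\mathrm E(X\mid J^1=1),\ldots,\mathrm E(X\mid J^H=1)\}$. Under (M$_2$) and (L), the conclusions of Theorem C.1 hold with $\sigma_d$ replaced by $\pi_{\min}\sigma_{\mathrm{SIR},d}$.*

**Corollary C.2.** *Let $f=(YJ^1,\ldots,YJ^H)^\top$, or let $f$ be the vector of PFC fitting functions. The conclusions of Theorem C.1 hold under (M$_4$) if $\mathrm E\|f(Y)\|^4\le1$. They hold under (M$_2$) and (L) if $\|f\|\le1$.*

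## D Further discussion on the moment conditions

Below two moments $\Sigma$ need not exist, so we measure the signal through $U$. Fix $q>1$, $K\ge2$, and a nonconstant $f$ with $\|f\|\le1$. Let $\mathcal P_q(s,\sigma)$ contain the laws of $(X,Y)$ with the following properties:

- $\mathrm EX=0$ and (M$_q$) holds;
- the central subspace $\mathcal S=\mathrm{span}(\beta)$ exists, satisfies (L), and has at most $s$ active variables;
- with $d=\dim\mathcal S\geq 1$, we have $\sigma\le\sigma_d(U)\le\|U\|_F\le K\sigma$.

**Theorem D.1.** *Let $\gamma=3\vee\sqrt q$ and $\kappa\le1/(2\gamma)$. There are constants $c,C>0$, depending only on $q,\kappa,K,H,f$, such that the following holds for all $n\ge1$, $2\le s\le p/4$ and $0<\sigma\le c$. Put*
$$r_n=1\wedge\frac1\sigma\left\{\frac{s\log(ep/s)}n\right\}^{\nu},\qquad\nu=\min\Big(\frac12,\,1-\frac1q\Big).$$

*(i) Some estimator satisfies $\sup_{\mathcal P_q(s,\sigma)}\mathbb P\{\mathcal D(\mathcal S,\widehat{\mathcal S})>Cr_n\}\le2e^{-s\log(ep/s)}$.*

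*(ii) Every estimator satisfies $\sup_{\mathcal P_q(s,\sigma)}\mathbb P\{\mathcal D(\mathcal S,\widehat{\mathcal S})\ge cr_n\}\ge1/3$.*

For $q\ge2$ we have $\sigma_d\ge\sigma_d(U)$. The procedure of Section B therefore attains $r_n$ whenever $r_n$ is below a small constant. The estimator used to prove (i) knows $q,s,\sigma$ and does not run in polynomial time, so we make no computational claim for $q<2$.

The exponent $1-1/q$ is familiar from mean estimation (Devroye et al., 2016; Cherapanamjeri et al., 2022). Here the lower bound must also preserve conditional independence and linearity exactly.

The next lemma shows that the gap between Cases I and II cannot be removed.

**Lemma D.1.** *Let $2\le q<4$, $p=2$, $\kappa=1/4$, $Y\in\{-1,1\}$ and $f(y)=y$. There is a universal $c>0$ with the following properties.*

*(i) For every estimator $\widehat B$, some single-index model satisfying (M$_q$) and (L) has $\mathbb P(\|\widehat B-B^\star\|\ge cn^{-(1-2/q)})\ge3/8$.*

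*(ii) For every estimator $\widehat{\mathcal S}$, some law satisfying (M$_q$) has $\mathbb P\{\mathcal D(\mathrm{span}(B^\star),\widehat{\mathcal S})\ge cn^{-(1-2/q)}\}\ge3/8$.*

At $q=2$, then, no estimator of $B^\star$ is uniformly consistent. Under (L), its column space is nevertheless estimable at the Gaussian rate.

## E Preparation for proofs

We write $\mathbb P_n$ for the sample average and $\|\cdot\|_{L_q}$ for the $L_q$ norm of a random variable or vector. The constant $C$ may change between appearances. For matrices with $p$ rows and any given number of columns, let
$$\mathcal V_k=\{V:\|V\|_F\le1,\ \|V\|_{2,1}\le\sqrt k\}.$$

Let $D_R(z,u)=\rho_R(z+u)-\rho_R(z)-\psi_R(z)^\top u$. This function is nonnegative and convex in $u$, and it equals $\|u\|^2/2$ when $\|z\|,\|u\|\le R/2$. It is nondecreasing along rays in $u$, so
$$D_R(z,u)\ge\tfrac12(\|u\|\wedge R/2)^2\,1\{\|z\|\le R/2\}.\tag{E.1}$$

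All suprema of empirical processes below can be taken over countable dense subsets.

**Proposition E.1.** *(Talagrand's inequality; Bousquet, 2002) Let $\mathcal F$ be a countable class of functions with $|h|\le b$ and $\mathrm Eh^2\le v$, and let $Z=\sup_{\mathcal F}|\mathbb P_nh-\mathrm Eh|$. For a universal $C$ and all $x>0$,*
$$\mathbb P\{Z>2\mathrm EZ+C\sqrt{vx/n}+Cbx/n\}\le e^{-x}.$$

**Proposition E.2.** *(Maurer, 2016, combined with symmetrization) Let $(\phi_i,W_i)$ be i.i.d., where $W_i\in\mathbb R^p$ is integrable and $\phi_i:\mathbb R^H\to\mathbb R$ is $\Lambda$-Lipschitz with $\phi_i(0)=0$. Let $\varepsilon_i$ be uniform on $\{-1,1\}^H$, independent of each other and of the sample. For any bounded set $\mathcal T$ of $p\times H$ matrices,*
$$\mathrm E\sup_{V\in\mathcal T}|(\mathbb P_n-\mathrm E)\phi(V^\top W)|\le6\Lambda\,\mathrm E\sup_{V\in\mathcal T}|\langle V,\mathbb P_nW\varepsilon^\top\rangle|.$$

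**Proposition E.3.** *(Massart, 2007, Lemma 4.10) If $1\le k\le N/4$, an $N$-element set has a family of $m$ subsets of size $k$ with pairwise symmetric differences larger than $k/2$ and $\log m\ge0.233\,k\log(N/k)$.*

**Proposition E.4.** *(Cook, 1998, Proposition 6.4) If $X$ has a positive density on $\mathbb R^p$, then the central subspace exists.*

**Lemma E.1.** *Let $q>1$ and suppose that $\mathrm E|v^\top W|^q\le1$ for all unit $v$. Then $\|V^\top W\|_{L_q}\le2\|V\|_F$ for every matrix $V$, and the factor $2$ can be omitted if $q\ge2$. If also $\mathrm E|v^\top W|\ge\kappa$ for all unit $v$, then*
$$\mathbb P(\|V^\top W\|\ge\kappa\|V\|_F/2)\ge(\kappa/4)^{q/(q-1)}.$$

*Proof of Lemma E.1.* Let $\|V\|_F=1$, and let $v_h$ be the columns of $V$. For $q\ge2$, apply Minkowski's inequality in $L_{q/2}$ to $\sum_h(v_h^\top W)^2$. For $q<2$, let $g$ be an independent standard normal vector. Since $\|u\|=\sqrt{\pi/2}\,\mathrm E|g^\top u|$,
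$$\mathrm E\|V^\top W\|^q\le2^q\mathrm E|(Vg)^\top W|^q\le2^q\mathrm E\|Vg\|^q\le2^q.$$
For the last claim, Jensen's and Hölder's inequalities give
$$\kappa\le\Big\{\sum_h(\mathrm E|v_h^\top W|)^2\Big\}^{1/2}\le\mathrm E\|V^\top W\|\le\kappa/2+2\,\mathbb P(\|V^\top W\|\ge\kappa/2)^{1-1/q}.\qquad\square$$

**Lemma E.2.** *Let $q\ge2$ and suppose that $\mathrm E|v^\top W|^q\le1$ for all unit $v$. Let $t=\epsilon^{-2/q}$ and $\widetilde W=T_{k,t}(W)$. Then $\mathbb P(\widetilde W_{\mathcal I}\ne W_{\mathcal I})\le2\epsilon^2$ whenever $|\mathcal I|\le k$, and*
$$\mathrm E\|V^\top(W-\widetilde W)\|\le2t\epsilon^2\quad\text{for all }V\in\mathcal V_k.$$

*Proof of Lemma E.2.* By Lemma E.1, each of the events $\{\|W\|>t\sqrt p\}$ and $\{\|W_{\mathcal I}\|>t\sqrt k\}$ has probability at most $t^{-q}=\epsilon^2$. This proves the first claim. By Hölder's inequality, the expectation in the second claim is at most
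$$\mathrm E\big[\|V^\top W\|1\{\|W\|>t\sqrt p\}\big]+\sum_j\|V_j\|\,\mathrm E(|W_j|-t\sqrt k)_+\le t^{1-q}+\sqrt k\,(t\sqrt k)^{1-q}\le2t\epsilon^2.\qquad\square$$

Clipping coordinates can inflate the variance in some directions. The next lemma shows that the $L_1$ approximation of Lemma E.2 is nevertheless sufficient.

**Lemma E.3.** *Let $\epsilon=\epsilon_k$. Suppose that random $p\times H$ matrices $G,G^0$ satisfy, for all $j$ and all $V\in\mathcal V_k$,*
$$\|G_j\|\le\Lambda\sqrt k/\epsilon,\qquad\|G\|_F\le\Lambda\sqrt p/\epsilon,\qquad\mathrm E\|G_j\|^2\le\Lambda^2,$$
$$\mathrm E\langle V,G^0\rangle^2\le\Lambda^2,\qquad\mathrm E|\langle V,G-G^0\rangle|\le\Lambda\epsilon.$$
*Let $Z=\sup_{V\in\mathcal V_k}|\langle V,\mathbb P_nG-\mathrm EG^0\rangle|$. For a universal $C$, we have $\mathrm EZ\le C\Lambda\epsilon$ and $\mathbb P(Z>C\Lambda\epsilon)\le(ep)^{-2a}$.*

*Proof of Lemma E.3.* Take $\Lambda=1$. Let $\xi=\mathbb P_nG-\mathrm EG$ and $Z'=\sup_{\mathcal V_k}|\langle V,\xi\rangle|$, so that $Z\le Z'+\epsilon$. Put $L=a\log(ep/k)\ge1$. Then $\sqrt k/\epsilon=\sqrt{n/L}$ and $e^{-L}\le k/p$.

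We have $\mathrm E\|\xi_j\|\le n^{-1/2}$. Applying Proposition E.1 to $\|\xi_j\|=\sup_{\|w\|=1}|w^\top\xi_j|$ with $x=L+y$ gives
$$\mathbb P\{\|\xi_j\|>C(L+y)/\sqrt{nL}\}\le e^{-L-y},\qquad y\ge0.$$
With $u=C\sqrt{L/n}$, integration yields $\mathrm E(\|\xi_j\|-u)_+^2\le2C^2k/(pn)$. Since
$$Z'\le u\sqrt k+\Big\{\sum_j(\|\xi_j\|-u)_+^2\Big\}^{1/2},$$
we obtain $\mathrm EZ'\le C\epsilon$.

Now let $m=k\wedge\sqrt p$. For $V\in\mathcal V_k$, write $h=\langle V,G\rangle$ and $h_0=\langle V,G^0\rangle$. The two almost sure bounds give $|h|\le m/\epsilon$. From $h^2\le h_0^2+2|h||h-h_0|$ we get $\mathrm Eh^2\le3m$.

Take $x=2a\log(ep)$. Because $m\le\sqrt p$ and $m\le k$,
$$mx\le4am\log(ep/m)\le4n\epsilon^2.$$
Proposition E.1 now gives $\mathbb P(Z'>C\epsilon)\le e^{-x}$. $\square$

For $q\in(1,2]$, define
$$\pi_0=(\kappa/4)^{q/(q-1)},\qquad c_\kappa=\pi_0\kappa^2/16,\qquad R=16/(c_\kappa\pi_0).\tag{E.2}$$
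Under (M$_q$), Lemma E.1 and Markov's inequality show that
$$\mathbb P(\|B^\top X\|>R/2)\le\pi_0/4\quad\text{whenever }\|B\|_F\le1/c_\kappa.\tag{E.3}$$
The following lemma shows that a Huber function with this fixed radius loses no direction of the subspace.

**Lemma E.4.** *Let $q\in(1,2]$ and assume (M$_q$) and (L). Let $U$ be a matrix of rank $d$ with $U=\Gamma\beta^\top U$ and $\|U\|_F\le1$. Put $\mathcal L(B)=\mathrm E\rho_R(B^\top X)-\langle B,U\rangle$. Then there is a matrix $B^\circ$ such that:*

*(i) $\|B^\circ\|_F\le1/c_\kappa$ and $\mathrm E\{X\psi_R(B^{\circ\top}X)^\top\}=U$;*

*(ii) $\mathcal L(B^\circ+\Delta)-\mathcal L(B^\circ)\ge c_\kappa\|\Delta\|_F^2$ whenever $\|\Delta\|_F\le R$;*

*(iii) $\mathrm{span}(B^\circ)=\mathrm{span}(\beta)$ and $\sigma_d(B^\circ)^{q-1}\ge R^{q-2}\sigma_d(U)$.*

*Proof of Lemma E.4.* Let $\|B\|_F\le1/c_\kappa$ and $\|\Delta\|_F\le R$. By Lemma E.1 and (E.3), with probability at least $\pi_0/2$ we have both $\|B^\top X\|\le R/2$ and $\|\Delta^\top X\|\ge\kappa\|\Delta\|_F/2$. Hence (E.1) gives
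$$\mathrm ED_R(B^\top X,\Delta^\top X)\ge c_\kappa\|\Delta\|_F^2.\tag{E.4}$$
Taking $B=0$ shows that $\mathcal L(\Delta)>0=\mathcal L(0)$ for $1/c_\kappa<\|\Delta\|_F\le R$. By convexity, this extends to all larger $\Delta$.

Thus $\mathcal L$ has a minimizer $B^\circ$ on the linear space $\{B:\mathrm{span}(B)\subseteq\mathrm{span}(\beta)\}$, and $\|B^\circ\|_F\le1/c_\kappa$. Write $\psi=\psi_R(B^{\circ\top}X)$. The first-order condition is $\beta^\top\mathrm E(X\psi^\top)=\beta^\top U$. Since $\psi$ is a bounded function of $\beta^\top X$, (L) yields
$$\mathrm E(X\psi^\top)=\Gamma\beta^\top\mathrm E(X\psi^\top)=\Gamma\beta^\top U=U.$$
This proves (i). Statement (ii) follows from (i) and (E.4).

For a unit vector $w\in\mathbb R^H$, we have $|w^\top\psi|\le R\wedge|(B^\circ w)^\top X|$. Let $q'=q/(q-1)\ge q$. Hölder's inequality gives
$$\|Uw\|\le\|w^\top\psi\|_{L_{q'}}\le(R^{q'-q}\|B^\circ w\|^q)^{1/q'}=R^{2-q}\|B^\circ w\|^{q-1}.$$
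Letting $w$ range over the row space of $U$ proves the singular value bound. In particular, $B^\circ$ has rank $d$, which completes (iii). $\square$

**Lemma E.5.** *If $B$ has rank $d$ and $\widehat{\mathcal S}$ is spanned by the leading $d$ left singular vectors of $\widehat B$, then*
$$\mathcal D(\mathrm{span}(B),\widehat{\mathcal S})\le\frac{2\|\widehat B-B\|_F}{\sqrt d\,\sigma_d(B)}.$$

*Proof of Lemma E.5.* Let $P$ and $\widehat P$ be the two projections. The Eckart–Young theorem gives $\|(I-\widehat P)\widehat B\|_F\le\|\widehat B-B\|_F$. Therefore
$$\sigma_d(B)\|(I-\widehat P)P\|_F\le\|(I-\widehat P)B\|_F\le2\|\widehat B-B\|_F.$$
Finally, $\|(I-\widehat P)P\|_F=\|P-\widehat P\|_F/\sqrt2$. $\square$

## F Proof of Theorem C.1

In this section, constants depend only on $\kappa$. Since (M$_4$) implies (M$_2$), we use the constants (E.2) with $q=2$ in both cases. We have $\kappa^2I\preceq\Sigma\preceq I$. Also $\|U\|_F\le1$, because $\langle V,U\rangle=\mathrm E\{f(Y)^\top V^\top X\}\le\|V\|_F$.

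In Case I, (L) forces $\Gamma=\Sigma\beta(\beta^\top\Sigma\beta)^{-1}$. Since $U=\Sigma\beta\beta^\top B^\star$, we get $U=\Gamma\beta^\top U$. Take $B^\circ$ from Lemma E.4 and put
$$\Sigma_\circ=\mathrm E\{(1\wedge R/\|B^{\circ\top}X\|)XX^\top\}.$$
By Lemma E.1 and (E.3), $v^\top\Sigma_\circ v\ge(\pi_0/2)(\kappa/2)^2$ for unit $v$. In Case II, take $B^\circ=B^\star$ and $\Sigma_\circ=\Sigma$. In both cases $\mathrm{span}(B^\circ)=\mathcal S$, and
$$\|B^\circ\|_F\le1/c_\kappa,\qquad U=\Sigma_\circ B^\circ,\qquad c_\kappa I\preceq\Sigma_\circ\preceq I,\qquad\sigma_d(B^\circ)\ge\kappa^2\sigma_d.\tag{F.1}$$

In the next two lemmas, $k$ is fixed with $\epsilon=\epsilon_k\le1$. Write $Z=B^{\circ\top}X$, $\widetilde Z=B^{\circ\top}\widetilde X$ and $\mathcal E=\{\widetilde Z\ne Z\}$. If $k\ge s$, Lemma E.2 gives $\mathbb P(\mathcal E)\le2\epsilon^2$.

**Lemma F.1.** *There is a constant $c_1\ge2$ such that each of the following holds with probability at least $1-(ep)^{-2a}$, the second provided that $k\ge s$:*
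$$\sup_{V\in\mathcal V_k}|\langle V,\widehat U^{(k)}-U\rangle|\le c_1\epsilon/4,\tag{F.2}$$
$$\sup_{V\in\mathcal V_k}|\langle V,\mathbb P_n\widetilde X\psi_{R_k}(\widetilde Z)^\top-U\rangle|\le c_1\epsilon/4.\tag{F.3}$$

*Proof of Lemma F.1.* For (F.2), put $W=\|f\|X$, $G=T_{k,1/\epsilon}(W)f^\top/\|f\|$ and $G^0=Xf^\top$. By (F) and Lemmas E.1 and E.2 with $q=2$, Lemma E.3 applies with $\Lambda=2$.

For (F.3), put $G=\widetilde X\psi_{R_k}(\widetilde Z)^\top$ and $G^0=X\zeta^\top$. Here $\zeta=\psi_R(Z)$ in Case I and $\zeta=Z$ in Case II, so $\mathrm EG^0=U$. We check the conditions of Lemma E.3.

The almost sure bounds hold because $t_kR_k=R/\epsilon$. In Case I, the second moment bounds follow from $\|\psi_R\|\le R$. In Case II,
$$\|\psi_{R_k}(\widetilde Z)\|\vee\|\zeta\|\le\|Z\|+R_k1_{\mathcal E}.$$
The right side has a bounded fourth moment, since $R_k^4\mathbb P(\mathcal E)\le2R^4$. The second moment bounds then follow from the Cauchy–Schwarz inequality.

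Finally, for $V\in\mathcal V_k$,
$$\mathrm E|\langle V,G-G^0\rangle|\le R_k\mathrm E\|V^\top(\widetilde X-X)\|+2R_k\mathrm E(\|V^\top X\|1_{\mathcal E})+\mathrm E\{\|V^\top X\|\,\|\psi_{R_k}(Z)-\zeta\|\}.$$
The first term is at most $2R_kt_k\epsilon^2=2R\epsilon$ by Lemma E.2. The second is at most $2R_k(2\epsilon^2)^{1-1/q}\le4R\epsilon$ by Hölder's inequality. The third vanishes in Case I. In Case II, $\|\psi_{R_k}(Z)-Z\|\le\|Z\|^3/R_k^2$, so Hölder's inequality bounds it by $\|B^\circ\|_F^3\epsilon/R^2$. $\square$

**Lemma F.2.** *There are constants $c_0,c_3\in(0,1]$ such that, if $k\ge s$ and $\epsilon\le c_0$, then with probability at least $1-(ep)^{-2a}$,*
$$\mathbb P_nD_{R_k}(\widetilde Z,\Delta^\top\widetilde X)\ge c_3\|\Delta\|_F^2\tag{F.4}$$
*for all $\Delta$ with $\|\Delta\|_F\le1$ and $\|\Delta\|_{2,1}\le6\sqrt k\|\Delta\|_F$.*

*Proof of Lemma F.2.* We first treat vectors. Let $\chi=1\{\|\widetilde Z\|\le R/2\}$, and define
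$$F(v)=\mathbb P_n\{\chi(|v^\top\widetilde X|\wedge1)\},\qquad\mathcal T=\{v\in\mathbb R^p:\ 1/2\le\|v\|\le192,\ \|v\|_1\le192\sqrt k\}.$$
By (E.3), $\mathbb P(\chi=0)\le\pi_0/4+2\epsilon^2\le\pi_0/2$ for small $c_0$. Since $t_k\epsilon\le1$, Lemmas E.1 and E.2 give
$$\mathrm EF(v)\ge\pi_0\kappa/8-384\epsilon,\qquad v\in\mathcal T.$$

Apply Proposition E.2 with $H=1$, and then Lemma E.3 with $G=\varepsilon\widetilde X$ and $G^0=\varepsilon X$. This gives $\mathrm E\sup_{\mathcal T}|F-\mathrm EF|\le C\epsilon$. By the bounded differences inequality, the supremum exceeds its mean by more than $\epsilon$ with probability at most $e^{-2n\epsilon^2}\le(ep)^{-2a}$. Outside that event, $F\ge\pi_0\kappa/16$ on $\mathcal T$ if $c_0$ is small.

We pass to matrices by Gaussian averaging, which avoids any dependence on $H$. Let $r=\|\Delta\|_F\in(0,1]$, $V=\Delta/r$ and $g\sim N(0,I_H)$. Since $\mathrm E\|Vg\|^2=1$ and $\mathrm E\|Vg\|^4\le3$, the Paley–Zygmund inequality gives $\mathbb P(\|Vg\|\ge1/2)\ge3/16$. Also $\mathrm E\|Vg\|\le1$ and $\mathrm E\|Vg\|_1\le6\sqrt k$, so each upper constraint in $\mathcal T$ fails with probability at most $1/32$. Hence $\mathbb P(Vg\in\mathcal T)\ge1/8$.

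Because $\|u\|\wedge1\ge\mathrm E_g(|g^\top u|\wedge1)$,
$$\mathbb P_n\{\chi(\|V^\top\widetilde X\|\wedge1)\}\ge\mathrm E_gF(Vg)\ge\pi_0\kappa/128.$$
Since $R_k\ge R\ge2$ and $r\le1$, (E.1) gives $D_{R_k}(\widetilde Z,\Delta^\top\widetilde X)\ge\frac12r^2\chi(\|V^\top\widetilde X\|\wedge1)^2$. Jensen's inequality then proves (F.4) with $c_3=(\pi_0\kappa/128)^2/2$. $\square$

*Proof of Theorem C.1.* Set $c_2=3c_1/c_3$, and decrease $c_0$ so that $c_0c_2\le1$. Let $k^*$ be the smallest number of the form $2^j\wedge p$ that is at least $s$. Then $\epsilon_{k^*}\le\sqrt2\epsilon_s$, and the sample size condition gives $k^*\in\mathcal K$.

We work on the event that (F.2) holds for all $k\in\mathcal K$, and that (F.3) and (F.4) hold for all $k\in\mathcal K$ with $k\ge s$. Its complement has probability at most $3p(ep)^{-2a}\le p^{-a}$.

**Statement (i).** Fix $k\in\mathcal K$ with $k\ge s$, and write $\epsilon=\epsilon_k$. Let $\nabla$ be the gradient at $B^\circ$ of the smooth part of $Q_k$. By (F.2) and (F.3),
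$$|\langle\nabla,\Delta\rangle|\le\frac{c_1\epsilon}2\Big(\|\Delta\|_F+\frac{\|\Delta\|_{2,1}}{\sqrt k}\Big).$$
Since $B^\circ$ has $s\le k$ nonzero rows, $\|B^\circ+\Delta\|_{2,1}-\|B^\circ\|_{2,1}\ge\|\Delta\|_{2,1}-2\sqrt k\|\Delta\|_F$. Consequently,
$$Q_k(B^\circ+\Delta)-Q_k(B^\circ)\ge\mathbb P_nD_{R_k}(\widetilde Z,\Delta^\top\widetilde X)+\frac{c_1\epsilon}2\Big(\frac{\|\Delta\|_{2,1}}{\sqrt k}-5\|\Delta\|_F\Big).$$

Let $\|\Delta\|_F=r=c_2\epsilon\le1$. If $\|\Delta\|_{2,1}>6\sqrt kr$, the right side is at least $c_1\epsilon r/2$. Otherwise, (F.4) bounds it below by $c_3r^2-5c_1\epsilon r/2=c_1\epsilon r/2$. This quantity exceeds $1/n$, and by convexity the lower bound persists for $\|\Delta\|_F\ge r$. Since $B^\circ$ is feasible, $\|\widehat B^{(k)}-B^\circ\|_F\le c_2\epsilon_k$.

It follows that $\widehat k\le k^*$, and therefore
$$\|\widehat B-B^\circ\|_F\le\|\widehat B^{(\widehat k)}-\widehat B^{(k^*)}\|_F+c_2\epsilon_{k^*}\le3c_2\epsilon_{k^*}\le5c_2\epsilon_s.\tag{F.5}$$

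**Statement (ii).** Every matrix of unit Frobenius norm with at most $k$ nonzero rows lies in $\mathcal V_k$. Thus (F.2) gives $\|(\widehat U^{(k)}-U)_{\mathcal I_k}\|_F\le c_1\epsilon_k/4$ for every $k\in\mathcal K$, including $k<s$. Since $U_{\mathcal I_k}$ has rank at most $d$, Weyl's inequality gives $\widehat d\le d$.

For the reverse inequality, let $\mathcal I=\mathcal I_{k^*}$. Since $k^*\ge s$, we have $\|\widehat B_{\mathcal I^c}\|_F\le\|\widehat B_{\mathcal A^c}\|_F$. Then (F.5) yields $\|B^\circ_{\mathcal I^c}\|_F\le10c_2\epsilon_s$.

Let $w$ be a unit vector in the row space of $B^\circ$, and put $b=B^\circ w$. By (F.1), $Uw=\Sigma_\circ b$ and $\|Uw\|\le\|b\|$, so
$$c_\kappa\|b\|^2\le b^\top Uw\le\|b\|\,\|U_{\mathcal I}w\|+\|b_{\mathcal I^c}\|\,\|b\|.$$
Hence $\sigma_d(U_{\mathcal I})\ge c_\kappa\kappa^2\sigma_d-10c_2\epsilon_s$. For large $M$ this exceeds $2c_1\epsilon_{k^*}$, and Weyl's inequality gives $\widehat d\ge d$.

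**Statement (iii).** Combine (ii), (F.1), (F.5) and Lemma E.5.

**Statement (iv).** Since $B^\circ=\beta(\beta^\top B^\circ)$, we have $\|B_j^\circ\|\ge\sigma_d(B^\circ)\|\beta_j\|$. For $j\in\mathcal A$ this is at least $\kappa^2N\epsilon_s$, which exceeds $10c_2\epsilon_s$ for large $N$. By (F.5), $\|\widehat B_j\|>5c_2\epsilon_s$ exactly when $j\in\mathcal A$. Thus $\mathcal I_s=\mathcal A$ and $\widehat b_s>5c_2\epsilon_s$. For $k>s$ we have $\widehat b_k\le5c_2\epsilon_s\le5c_2\epsilon_k$. Hence $\widehat s=s$. $\square$

## G Proof of Theorem D.1

In this section, constants may depend on $q,\kappa,K,H,f$.

### G.1 The upper bound

Since $\mathcal P_q\subseteq\mathcal P_2$ for $q>2$, assume $q\le2$. We use directionwise truncated means, in the spirit of Lugosi and Mendelson (2021).

Conditional independence and (L) give $U=\Gamma\beta^\top U$. Apply Lemma E.4 to $U/(K\sigma)$. It provides $B^\circ$ with $\mathrm{span}(B^\circ)=\mathcal S$ and
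$$\sigma_d(B^\circ)\ge b_0:=(R^{q-2}/K)^{1/(q-1)},\qquad 0<b_0\le1.$$
Define
$$\ell(B)=\rho_R(B^\top X)-\frac{f(Y)^\top B^\top X}{K\sigma},\qquad\Lambda=R+\frac1{K\sigma}\le\frac C\sigma,\qquad\eta=\frac{s\log(ep/s)}n,\qquad t=\eta^{-1/q}.$$
Let $[\,\cdot\,]$ denote clipping to $[-\Lambda t,\Lambda t]$. Let $\mathcal W$ contain the matrices of unit Frobenius norm with at most $2s$ nonzero rows. For $r>0$, put
$$h_r(V)=\{\ell(B^\circ+rV)-\ell(B^\circ)\}/r,\qquad h_0(V)=\langle V,\nabla\ell(B^\circ)\rangle.$$

**Lemma G.1.** *For each fixed $r\ge0$, with probability at least $1-e^{-n\eta}$,*
$$\sup_{V\in\mathcal W}\big|\mathbb P_n[h_r(V)]-\mathrm Eh_r(V)\big|\le\zeta:=C\Lambda t^{1-q},$$
*where $C$ does not depend on $r$.*

*Proof of Lemma G.1.* For a given observation, $h_r(V)$ and its clipped version $\bar h(V)=[h_r(V)]$ are $\Lambda$-Lipschitz functions of $V^\top X$ that vanish at zero. By Lemma E.1,
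$$|\mathrm E\bar h(V)-\mathrm Eh_r(V)|\le4\Lambda t^{1-q},\qquad\mathrm E\bar h(V)^2\le4\Lambda^2t^{2-q}.$$

Fix a set $\mathcal I$ of $2s$ rows. Let $Z_{\mathcal I}$ be the supremum of $|(\mathbb P_n-\mathrm E)\bar h(V)|$ over the $V\in\mathcal W$ supported on $\mathcal I$. Let $\chi=1\{\|X_{\mathcal I}\|\le t\sqrt{2s}\}$. Lemma E.1 gives $\mathrm E\|X_{\mathcal I}\|^q\le4(2s)^{q/2}$, so
$$\mathbb P(\chi=0)\le4t^{-q},\qquad\mathrm E(\chi\|X_{\mathcal I}\|^2)\le8st^{2-q}.$$
Write $\bar h=(1-\chi)\bar h+\chi\bar h$, and apply Proposition E.2 to the second part with $W=\chi X$. Since $s/n\le t^{-q}$,
$$\mathrm EZ_{\mathcal I}\le8\Lambda t^{1-q}+6\Lambda\sqrt{8Hst^{2-q}/n}\le C\Lambda t^{1-q}.$$
Proposition E.1 with $x=3n\eta$ gives $Z_{\mathcal I}\le C\Lambda t^{1-q}$ with probability at least $1-e^{-3n\eta}$. There are at most $e^{2n\eta}$ sets $\mathcal I$, so a union bound finishes the proof. $\square$

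*Proof of statement (i).* Put $r=3\zeta/c_\kappa\le C\sigma^{-1}\eta^{1-1/q}$. If $r\ge b_0/2$, then $r_n$ is bounded below and the estimator $\{0\}$ suffices. Assume therefore that $r<b_0/2$, and define the continuous function
$$\Psi(B)=\sup_{V\in\mathcal W}\mathbb P_n[\langle V,\nabla\ell(B)\rangle].$$
Enumerate the rational matrices with at most $s$ nonzero rows. Let $\check B$ be the first with $\Psi(\check B)<2\zeta$, or zero if there is none.

Work on the events of Lemma G.1 for $0$ and for $r$. Lemma E.4(i) gives $\mathrm Eh_0=0$. Hence $\Psi(B^\circ)\le\zeta$, and by continuity a matrix with $\Psi<2\zeta$ occurs in the enumeration.

Suppose that $\|\check B-B^\circ\|_F\ge r$, and let $V\in\mathcal W$ be the direction of $\check B-B^\circ$. By convexity, $\langle V,\nabla\ell(\check B)\rangle\ge h_r(V)$ for every observation. Clipping is monotone, so Lemma E.4(ii) gives
$$\Psi(\check B)\ge\mathrm Eh_r(V)-\zeta\ge c_\kappa r-\zeta=2\zeta,$$
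a contradiction. Thus $\|\check B-B^\circ\|_F<r<b_0/2$, and exactly $d$ singular values of $\check B$ exceed $b_0/2$. Let $\widehat{\mathcal S}$ be spanned by the corresponding left singular vectors. Lemma E.5 gives $\mathcal D\le2r/b_0\le Cr_n$. $\square$

### G.2 The lower bound

Choose two responses $y_+,y_-$ with $f_0=\|f(y_+)-f(y_-)\|/2>0$, and code them as $Y=\pm1$. For centered $X$, the matrix $U$ then has rank at most one and norm $f_0\|\mathrm E(XY)\|$.

We construct the laws first and divide $X$ by $\gamma$ at the end. Put $\mu=3\gamma\sigma/f_0$, which is at most $1/2$ for small $c$. The numerical constraints defining $\mathcal P_q(s,\sigma)$ hold after the division if, before it,
$$\|v^\top X\|_{L_q}<\gamma,\qquad\mathrm E|v^\top X|>1/2,\qquad\mu/3<\|\mathrm E(XY)\|<2\mu/3\tag{G.1}$$
for all unit $v$.

**Part I: Reduction to testing.** Let $k=s-1$. Apply Proposition E.3 to $\{2,\ldots,p\}$. If it yields fewer than four sets, use four disjoint sets instead. We obtain $m\ge4$ sets $A$ with $\log m\ge cs\log(ep/s)$. Define
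$$\alpha=\frac1{10}\wedge\frac{\log m}{24n},\qquad\delta=\frac12\wedge\frac{\alpha^\nu}\mu,\qquad\bar\delta=\sqrt{1-\delta^2},$$
$$\theta_A=k^{-1/2}\sum_{j\in A}e_j,\qquad\beta_A=\bar\delta e_1+\delta\theta_A,\qquad u_A=-\delta e_1+\bar\delta\theta_A.$$
Then $\delta\ge cr_n$. For $A\ne A'$, the squared distance $\mathcal D^2$ between the two spans is
$$1-(\beta_A^\top\beta_{A'})^2\ge\|\beta_A-\beta_{A'}\|^2/2>\delta^2/4.$$

Suppose that laws $P_A$ and $\bar P$ satisfy $\mathrm{KL}(P_A\|\bar P)\le3\alpha$ for all $A$. By Fano's inequality, for every estimator there is an $A$ with
$$P_A^{\otimes n}\{\mathcal D(\mathrm{span}(\beta_A),\widehat{\mathcal S})\ge\delta/4\}\ge1-\frac{3n\alpha+\log2}{\log m}\ge\frac38.\tag{G.2}$$
Below, $P^0$ is the law with $X\sim N(0,I_p)$ and $\mathrm E(Y\mid X)=\mu\sin(e_1^\top X)$.

**Part II: The case $q\ge2$.** Under $P_A$, let $X\sim N(0,I_p)$ and $\mathrm E(Y\mid X)=\mu\sin(\beta_A^\top X)$. The central subspace is $\mathrm{span}(\beta_A)$, and (L) holds. Since $\|\mathrm E(XY)\|=\mu e^{-1/2}$, so does (G.1). Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
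$$\mathrm{KL}(P_A\|P^0)\le\tfrac43\mu^2\|\beta_A-e_1\|^2\le\tfrac83\mu^2\delta^2\le3\alpha.$$
Thus (G.2) proves (ii) in this case.

**Part III: A rare component when $q<2$.** We add to $P^0$ a rare component that turns $\mathrm E(XY)$ towards $\beta_A$ while revealing little about $A$.

Let $D\in\mathbb R^p$ have first coordinate zero. Under a reference law, its other coordinates are independent, equal to each of $\pm1$ with probability $1/(4k)$, and zero otherwise. Let $\mathcal E_A$ be the event that exactly one coordinate in $A$ is nonzero and that it equals $1$. Its probability is
$$\tfrac14\{1-1/(2k)\}^{k-1}\ge1/8.$$
Put
$$\Xi=-(\delta/\bar\delta)e_1+\sqrt kD,\qquad t=(1-\alpha)\mu\delta\bar\delta e^{-\delta^2/2}/\alpha\le\alpha^{-1/q}.$$
Given $\mathcal E_A$, we have $\beta_A^\top\Xi=0$ and $\mathrm E\Xi=u_A/\bar\delta$. Moreover, for unit $v$,
$$\mathrm E(v^\top\Xi)^2\le2v_1^2\delta^2/\bar\delta^2+2\sum_{j\in A}v_j^2+\tfrac12\sum_{j\notin A,\,j>1}v_j^2\le2.$$

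Let $G\sim N(0,I_p)$, a uniform sign $\xi$, and $D$ be independent, and put $X=G+t\xi\Xi$. Define two laws.

- Under $Q_A$, the vector $D$ is conditioned on $\mathcal E_A$, and $\mathrm E(Y\mid G,\xi,D)=\xi\cos(\bar\delta\beta_A^\top G)$.
- Under $Q^0$, the vector $D$ has its reference law, and $Y$ is an independent uniform sign.

Then $dQ_A/dQ^0\le8\cdot2=16$. Set $P_A=(1-\alpha)P^0+\alpha Q_A$ and $\bar P=(1-\alpha)P^0+\alpha Q^0$. Convexity gives $\mathrm{KL}(P_A\|\bar P)\le\alpha\log16\le3\alpha$, so (G.2) applies.

Let $Z=\beta_A^\top X$ and $X^\perp=X-\beta_AZ$. Under both $P^0$ and $Q_A$, we have $Z\sim N(0,1)$ and $\mathrm E(X^\perp\mid Z)=0$. Since $e_1=\bar\delta\beta_A-\delta u_A$, Gaussian integration by parts gives
$$\mathrm E_{P^0}(YX^\perp\mid Z)=-\mu\delta e^{-\delta^2/2}\cos(\bar\delta Z)\,u_A.$$
Directly from the definition,
$$\mathrm E_{Q_A}(YX^\perp\mid Z)=(t/\bar\delta)\cos(\bar\delta Z)\,u_A.$$
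By the choice of $t$, these cancel in the mixture. Since $Y$ is binary, we conclude that
$$\mathrm E_{P_A}(X^\perp\mid Z,Y)=0.\tag{G.3}$$

We have $\mathrm E_{Q_A}(Y\mid Z)=0$. Therefore $\pi(y\mid z):=P_A(Y=y\mid Z=z)$ lies in $[1/4,3/4]$, and
$$\|\mathrm E_{P_A}(XY)\|=|\mathrm E_{P_A}(ZY)|=(1-\alpha)\mu\bar\delta e^{-1/2}\in[0.47\mu,\,0.61\mu].$$
Minkowski's inequality gives $\|v^\top X\|_{L_q}\le1+\sqrt2\,\alpha^{1/q}t<3$. Jensen's inequality gives $\mathrm E|v^\top X|\ge\sqrt{2/\pi}$. Hence $P_A$ satisfies (G.1).

**Part IV: Restoring conditional independence.** The law $P_A$ need not be a single-index model. We approximate its $n$-sample law by a mixture of such models. This uses randomization at a fine scale, a device that goes back at least to Ritov and Bickel (1990).

Fix an estimator and an $A$ satisfying (G.2). Partition $\mathbb R$ into intervals $I_l$ of length $h$, and let $\omega_l$ be independent uniform variables on $[0,1]$. For $z\in I_l$, let $y_\omega(z)=1$ if $\omega_l\le\pi(1\mid z)$, and $y_\omega(z)=-1$ otherwise. Define $P_\omega$ by
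$$\frac{dP_\omega}{dP_A}=w_\omega(Z,Y),\qquad w_\omega(z,y)=\frac{1\{y=y_\omega(z)\}}{\pi(y\mid z)}\le4.$$

Since $\mathrm E_{P_A}(w_\omega\mid Z)=1$, this is a probability law with $Z\sim N(0,1)$. Under it, $Y=y_\omega(Z)$. By (G.3), $\mathrm E_{P_\omega}(X\mid Z)=\beta_AZ$, so $X$ is centered and (L) holds. The component $P^0$ ensures that $X$ has a positive density. By Proposition E.4, the central subspace exists. It equals $\mathrm{span}(\beta_A)$ whenever $\mathrm E_{P_\omega}(XY)\ne0$.

For each $(z,y)$, we have $\mathrm E_\omega w_\omega(z,y)=1$. If $g$ is $P_A$-integrable, then
$$\mathrm E_{P_\omega}g=\sum_l\mathrm E_{P_A}(g\,w_\omega1\{Z\in I_l\})$$
is a sum of independent terms. Its mean is $\mathrm E_{P_A}g$, and its variance is at most
$$16\,\mathrm E_{P_A}|g|\cdot\max_l\mathrm E_{P_A}(|g|1\{Z\in I_l\}),$$
which tends to zero as $h\to0$. Thus the quantities in (G.1) converge in probability to their values under $P_A$. The convergence is uniform over unit $v$, because $w_\omega\le4$ makes the two norms uniformly Lipschitz in $v$. Therefore the rescaled $P_\omega$ lies in $\mathcal P_q(s,\sigma)$ with probability tending to one.

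Let $\mathcal F$ be the event in (G.2), and let $\mathcal G_h$ be the event that $Z_1,\ldots,Z_n$ fall in distinct intervals. On $\mathcal G_h$, we have $\mathrm E_\omega\prod_iw_\omega(Z_i,Y_i)=1$. Hence, as $h\to0$ with $n$ and $p$ fixed,
$$\mathrm E_\omega P_\omega^{\otimes n}(\mathcal F)\ge P_A^{\otimes n}(\mathcal F\cap\mathcal G_h)\ge3/8-o(1).$$
For small $h$, some $\omega$ therefore gives a member of the class with $P_\omega^{\otimes n}(\mathcal F)\ge1/3$. This proves (ii). $\square$

## H Proof of Lemma D.1 and the Corollaries

### H.1 Proof of Lemma D.1

Under $P_0$, let $X\sim N(0,I_2/4)$ and $Y=\mathrm{sign}(e_1^\top X)$. Then $B_0^\star=\sqrt{8/\pi}\,e_1$.

Put $\alpha=1/(4n)$. For a unit vector $u$, let $Q_u$ be the law with $X=\xi\alpha^{-1/q}u/2$, where $\xi$ and $Y$ are independent uniform signs. Set $P_u=(1-\alpha)P_0+\alpha Q_u$. Both $P_0$ and $P_u$ satisfy (M$_q$), since
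$$\mathrm E|v^\top X|^q\le2^{-q}(3+1)\le1,\qquad\mathrm E|v^\top X|\ge\tfrac38\sqrt{2/\pi}>1/4.$$

Under $P_u$, we have $U=(1-\alpha)U_0$ and $\Sigma=\{(1-\alpha)I+\alpha^{1-2/q}uu^\top\}/4$. Therefore
$$B_u^\star=(I-\tau uu^\top)B_0^\star,\qquad\tau=\frac{\alpha^{1-2/q}}{1-\alpha+\alpha^{1-2/q}}\ge\frac{\alpha^{1-2/q}}2.$$
The two $n$-sample laws are within total variation distance $n\alpha=1/4$. Hence, under one of them, any estimator errs by at least half the distance between the two targets with probability at least $3/8$.

For (i), take $u=e_1$. Both laws are single-index models with index $e_1$ that satisfy (L), and $\|B_u^\star-B_0^\star\|\ge\tau$. For (ii), take $u=(e_1+e_2)/\sqrt2$. Then $B_u^\star$ is proportional to $(1-\tau/2,-\tau/2)^\top$, so the two spans are at distance at least $\tau/2$. $\square$

### H.2 Proof of Corollaries C.1 and C.2

If $\|f\|\le1$, then (F) follows from (M$_2$). If $\mathrm E\|f\|^4\le1$, it follows from (M$_4$) and the Cauchy–Schwarz inequality. This proves Corollary C.2.

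For SIR, $\|f\|=1$. Moreover, $B^\star$ is the matrix in Corollary C.1 multiplied on the right by the diagonal matrix of slice probabilities. The two matrices have the same column space, and $\sigma_d\ge\pi_{\min}\sigma_{\mathrm{SIR},d}$. Corollary C.1 follows from Theorem C.1. $\square$

## References

Bellec, P. C., Lecué, G., and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *The Annals of Statistics*, 46:3603–3642.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500.

Chen, X., Zhang, J., and Zhou, W. (2022). High-dimensional elliptical sliced inverse regression in non-Gaussian distributions. *Journal of Business & Economic Statistics*, 40:1204–1215.

Cherapanamjeri, Y., Tripuraneni, N., Bartlett, P., and Jordan, M. (2022). Optimal mean estimation without a variance. In *Conference on Learning Theory*.

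Chinot, G., Lecué, G., and Lerasle, M. (2020). Robust statistical learning with Lipschitz and convex loss functions. *Probability Theory and Related Fields*, 176:897–940.

Cook, R. D. (1998). *Regression Graphics*. Wiley.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *The Annals of Statistics*, 44:2695–2725.

Fan, J., Wang, W., and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *The Annals of Statistics*, 49:1239–1266.

Goldstein, L., Minsker, S., and Wei, X. (2018). Structured signal recovery from non-linear and heavy-tailed measurements. *IEEE Transactions on Information Theory*, 64:5513–5530.

Huang, D., Tian, S., and Lin, Q. (2023). On the structural dimension of sliced inverse regression. *arXiv:2305.04340*.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454–466.

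Li, B., Artemiou, A., and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics*, 39:3182–3210.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics*, 17:1009–1052.

Lin, Q., Li, X., Huang, D., and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *The Annals of Statistics*, 49:1–20.

Lin, Q., Zhao, Z., and Liu, J. S. (2019). Sparse sliced inverse regression via Lasso. *Journal of the American Statistical Association*, 114:1726–1739.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *The Annals of Statistics*, 49:393–410.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

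Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62(3).

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *The Annals of Statistics*, 18:925–938.

Tan, K., Shi, L., and Yu, Z. (2020). Sparse SIR: optimal rates and adaptive estimation. *The Annals of Statistics*, 48:64–85.

Wei, X. (2018). Structured recovery with heavy-tailed measurements: a thresholding procedure and optimal rates. *arXiv:1804.05959*.

Zeng, J., Mai, Q., and Zhang, X. (2024). Subspace estimation with automatic dimension and variable selection in sufficient dimension reduction (with supplementary materials). *Journal of the American Statistical Association*, 119:343–355.

Zeng, J., Min, K., and Mai, Q. (2025). Robust sliced inverse regression: optimal estimation for heavy-tailed data in high dimensions.

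Zhou, K., Zhang, X., Zhang, W., and Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. *arXiv:2601.05669*.

Zhu, Z. and Zhou, W. (2021). Taming heavy-tailed features by shrinkage. In *International Conference on Artificial Intelligence and Statistics*.
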